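# An Inequality for Rademacher Complexities by Covering with Orthants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the inequality of Maurer, Pontil and Romera-Paredes for the Rademacher or Gaussian average of a union of sets. The Rademacher average is compared with the logarithm of an integral which is subadditive under unions. One side of the comparison comes from splitting space into its orthants, the other from covering it with translated orthants. No concentration inequality, entropy or tensorization lemma is used, and the Rademacher constant drops from 4 to the optimal value 2.

**Keywords:** Rademacher complexity, Gaussian complexity, concentration inequalities, Wills functional.

## 1 Introduction

Uniform risk bounds for a class $\mathcal F$ of real functions are commonly expressed through its Rademacher complexity on a sample $\mathbf x=(x_1,\dots,x_n)$,

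$$
\mathcal R(\mathcal F,\mathbf x)=\frac2n\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\epsilon_if(x_i),
$$

where the $\epsilon_i$ are independent and uniform on $\{-1,1\}$ (Bartlett and Mendelson, 2002). Maurer, Pontil and Romera-Paredes (2014) showed that many classes in structured sparsity and multitask learning reduce to finite unions of simpler classes. Their bounds all rest on one inequality, their Lemma 2, which we prove in the following form.

**Lemma 1.** *Let $M\ge1$, let $A_1,\dots,A_M\subset\mathbb R^n$ be nonempty and bounded, and put $A=\bigcup_mA_m$. Suppose that the coordinates of $\epsilon$ are independent, and are either all Rademacher or all standard normal. Then*

$$
\mathbb E\sup_{z\in A}\langle\epsilon,z\rangle\le\max_{m}\,\mathbb E\sup_{z\in A_m}\langle\epsilon,z\rangle+2\sup_{z\in A}\|z\|\sqrt{\ln M}.
$$

Here $\|\cdot\|$ is the Euclidean norm. The original statement assumes $M\ge4$ and has the constant 4 for Rademacher and 2 for normal variables. Lemma 1 contains it, since empty sets can be discarded and an unbounded set makes the original right hand side infinite.

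Taking for $A_m$ the set of vectors $(f(x_1),\dots,f(x_n))$ with $f\in\mathcal F_m$ gives the form used in applications, with 4 in place of the original 8.

**Corollary 2.** *Define the strong and weak parameters by $\mathfrak S=\max_m\mathcal R(\mathcal F_m,\mathbf x)$ and $\mathfrak W=\sup_{f\in\bigcup_m\mathcal F_m}\big(\frac1n\sum_if(x_i)^2\big)^{1/2}$. Then*

$$
\mathcal R\Big(\bigcup_{m=1}^M\mathcal F_m,\mathbf x\Big)\le\mathfrak S+4\,\mathfrak W\sqrt{\frac{\ln M}{n}}.
$$

The earlier proofs known to us first show that the supremum over each $A_m$ concentrates, and this is where their difficulty lies. Maurer et al. develop the entropy method for this purpose, then take a union bound and integrate the tail. A shorter route, which also gives the constant 2, combines the logarithmic Sobolev inequality on the cube, Herbst's argument and a maximal inequality (Boucheron et al., 2013). Other routes to concentration are the inductions of Talagrand (1988) and Maurey (1991) and the coupling of Marton (1996); see also Samson (2003), Gozlan et al. (2017) and Massart and Rivoirard (2025). Each establishes an inequality for a whole class of sets, functions or measures and carries it from one dimension to $n$. The bounded difference inequality is easier, but it replaces $\sup_z\|z\|$ by $(\sum_i\sup_zz_i^2)^{1/2}$ and so loses the weak parameter.

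The proof below estimates one explicit integral for one fixed set, directly in dimension $n$. The work of tensorization is done by the observation that $2^n$ suitably translated orthants still cover $\mathbb R^n$. Beyond this, the Rademacher case needs only Jensen's inequality and one line of calculus. The constant is then small enough for the normal case to follow from the central limit theorem.

Several ingredients have a history. The integral is an $\ell_1$ version of the Wills functional, or equivalently the integral of Shtarkov (1987) for Laplace densities. The Euclidean analogue of our upper bound is an inequality of McMullen (1991), and Vitale (1996) used it to obtain Gaussian deviation bounds; see also Mourtada (2023). Vitale's argument is the closest in plan to ours. Our upper bound could also be deduced from a volume inequality of Pajor (1985), whose proof uses Minkowski's inequality for mixed volumes (see Liu, 2022, Lemma 1). The expansion (1) is the martingale representation underlying the prediction strategies of Cover (1967) and Cesa-Bianchi and Lugosi (1999). The scalar inequality behind (2) is used by Maurey (1991) and appears again in Gillott (2026). To our knowledge the covering argument, and the proof of Lemma 1 built on it, are new. None of the results just cited is assumed.

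Section 2 contains the entire proof. Section 3, which is not needed for it, obtains concentration as a by-product and shows that the Rademacher constant is optimal.

## 2 Theory

From now on $\epsilon$ is a Rademacher vector and $g$ a standard normal vector. For a nonempty bounded set $A\subset\mathbb R^n$ write

$$
h_A(x)=\sup_{z\in A}\langle x,z\rangle,\qquad r(A)=\mathbb E\,h_A(\epsilon),\qquad v(A)=\sup_{z\in A}\|z\|.
$$

### 2.1 The Proof of Lemma 1

With $\|x\|_1=\sum_i|x_i|$, define

$$
\Phi(A)=2^{-n}\int_{\mathbb R^n}\sup_{z\in A}e^{-\|x-z\|_1}\,dx.
$$

The integrand is continuous. A maximum of nonnegative numbers is at most their sum, so $\Phi(\bigcup_mA_m)\le\sum_m\Phi(A_m)$. The following comparison is proved in Section 2.2.

**Theorem 3.** *Every nonempty bounded $A\subset\mathbb R^n$ satisfies*

$$
e^{r(A)-v(A)^2}\le\Phi(A)\le e^{r(A)}.
$$

**Proof of Lemma 1.** Let $v=v(A)$. For $\lambda>0$,

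$$
e^{\lambda r(A)-\lambda^2v^2}\le\Phi(\lambda A)\le\sum_m\Phi(\lambda A_m)\le Me^{\lambda\max_mr(A_m)}.
$$

Hence $r(A)\le\max_mr(A_m)+\lambda v^2+(\ln M)/\lambda$. The infimum over $\lambda$ gives the Rademacher case.

For the normal case let $J_K:\mathbb R^n\to\mathbb R^{nK}$ be the isometry which repeats each coordinate $K$ times and divides by $\sqrt K$. For nonempty bounded $B$ we have $r(J_KB)=\mathbb E\,h_B(S_K)$, where $S_K$ is the sum of $K$ independent Rademacher vectors divided by $\sqrt K$. By the central limit theorem $S_K\to g$ in distribution. Since $h_B$ is continuous and $\mathbb E\,h_B(S_K)^2\le n\,v(B)^2$, it follows that $r(J_KB)\to\mathbb E\,h_B(g)$. Apply the Rademacher case to the sets $J_KA_m$ and let $K\to\infty$. ∎

### 2.2 Orthants and Proof of Theorem 3

For $\sigma\in\{-1,1\}^n$ let $Q_\sigma=\{x:\sigma_ix_i\ge0\text{ for all }i\}$. On this orthant $\langle\sigma,x\rangle=\|x\|_1$, and $\int_{Q_\sigma}e^{-\|x\|_1}dx=1$.

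**Proof of Theorem 3.** *Upper bound.* Like any function on $\{-1,1\}^n$, the function $h_A$ is a multilinear polynomial there, with its mean as constant term. Grouping the other monomials by their variable of largest index gives

$$
h_A(\sigma)=r(A)+\sum_{i=1}^n\sigma_i\,d_i(\sigma_1,\dots,\sigma_{i-1})=r(A)+\langle\sigma,d(\sigma)\rangle.\tag{1}
$$

The $2^n$ translated orthants $d(\sigma)+Q_\sigma$ cover $\mathbb R^n$. Indeed, given $x$, choose $\sigma_1,\sigma_2,\dots$ in turn so that $\sigma_i\big(x_i-d_i(\sigma_1,\dots,\sigma_{i-1})\big)\ge0$.

If $x=d(\sigma)+y$ with $y\in Q_\sigma$, then by (1) every $z\in A$ satisfies

$$
\|x-z\|_1\ge\langle\sigma,x-z\rangle\ge\|y\|_1+\langle\sigma,d(\sigma)\rangle-h_A(\sigma)=\|y\|_1-r(A).
$$

So the integral of $\sup_{z\in A}e^{-\|x-z\|_1}$ over each translated orthant is at most $e^{r(A)}$, and therefore $\Phi(A)\le e^{r(A)}$.

*Lower bound.* For real $a$, with $a_+=\max\{a,0\}$,

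$$
\int_0^\infty e^{-|t-a|}\,dt\ge e^{a-a_+^2}.\tag{2}
$$

For $a\le0$ this is an equality. For $a\ge0$ the integral is $2-e^{-a}$, and $e^{a-a^2}+e^{-a}\le2$ holds because the left side equals 2 at zero and has derivative $(1-2a)e^{a-a^2}-e^{-a}\le0$, by $1-2a\le e^{-2a}$.

An integral over an untranslated orthant factorizes, so (2) gives

$$
\int_{Q_\sigma}e^{-\|x-z\|_1}dx=\prod_{i=1}^n\int_0^\infty e^{-|t-\sigma_iz_i|}\,dt\ge\exp\Big(\langle\sigma,z\rangle-\sum_i(\sigma_iz_i)_+^2\Big).
$$

The $Q_\sigma$ partition $\mathbb R^n$ up to a null set. Taking the supremum over $z\in A$, averaging over $\sigma$ and finally using Jensen's inequality, we get

$$
\Phi(A)\ge\mathbb E\exp\sup_{z\in A}\Big(\langle\epsilon,z\rangle-\sum_i(\epsilon_iz_i)_+^2\Big)\ge\mathbb E\,e^{h_A(\epsilon)-v(A)^2}\ge e^{r(A)-v(A)^2}.\tag{3}
$$

∎

## 3 Applications and Examples

We first recover two classical tail bounds and then examine the constants.

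### 3.1 Concentration Inequalities

Let $v=v(A)>0$ and $\lambda,s>0$. Applied to $\lambda A$, inequality (3) and the upper bound in Theorem 3 give $\mathbb E\,e^{\lambda(h_A(\epsilon)-r(A))}\le e^{\lambda^2v^2}$. Markov's inequality with $\lambda=s/(2v^2)$ yields

$$
\Pr\{h_A(\epsilon)>r(A)+s\}\le e^{-s^2/(4v^2)}.
$$

For normal variables the positive parts in (3) save a factor of two. Let $\epsilon_{ik}$ be the signs which make up $S_K$. Since $(\eta a)_+^2=(a^2+\eta a|a|)/2$ for $\eta=\pm1$, every $z\in A$ satisfies

$$
\sum_{i,k}\Big(\frac{\epsilon_{ik}z_i}{\sqrt K}\Big)_+^2=\frac{\|z\|^2}2+\frac1{2\sqrt K}\sum_iz_i|z_i|(S_K)_i\le\frac{v^2}2\Big(1+\frac{\|S_K\|}{\sqrt K}\Big).
$$

The first inequality in (3) and the upper bound, applied to $\lambda J_KA$, therefore give

$$
\mathbb E\exp\Big(\lambda h_A(S_K)-\frac{\lambda^2v^2}2\Big(1+\frac{\|S_K\|}{\sqrt K}\Big)\Big)\le e^{\lambda\mathbb E h_A(S_K)}.
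$$

The exponent on the left converges in distribution to $\lambda h_A(g)-\lambda^2v^2/2$. By Fatou's lemma,

$$
\mathbb E\,e^{\lambda(h_A(g)-\mathbb Eh_A(g))}\le e^{\lambda^2v^2/2},\tag{4}
$$

which gives the Gaussian tail bound $e^{-s^2/(2v^2)}$. Moreover, if $A=\bigcup_mA_m$, then $e^{\lambda\mathbb Eh_A(g)}\le\sum_m\mathbb E\,e^{\lambda h_{A_m}(g)}$. Using (4) for each $A_m$ and optimizing $\lambda$ lowers the normal constant in Lemma 1 to $\sqrt2$.

### 3.2 The Constants in the Limit $M\to\infty$

It is classical that $\mu_M=\mathbb E\max_{m\le M}g_m$ satisfies $\mu_M/\sqrt{2\ln M}\to1$. The singletons $A_m=\{e_m\}$ of an orthonormal basis thus show that $\sqrt2$ is optimal for normal variables.

For Rademacher variables take $N$ large and $k=\lceil N/2+N^{2/3}\rceil$. Let $B\subset\mathbb R^N$ consist of the unit vectors with $k$ coordinates equal to $1/\sqrt k$ and the others zero. The maximum defining $h_B(\epsilon)$ selects as many positive signs as possible. With $T=\sum_{i=1}^N\epsilon_i$ this gives

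$$
h_B(\epsilon)=\frac{N-k}{\sqrt k}+Y,\qquad Y=\frac{\min\{T,\,2k-N\}}{\sqrt k}.
$$

As $N\to\infty$ we have $k/N\to1/2$ and $(2k-N)/\sqrt k\to\infty$, so $Y\to\sqrt2\,g_1$ in distribution. Also $\mathbb EY^2\le N/k\le2$.

Let $A_1,\dots,A_M\subset\mathbb R^{MN}$ be copies of $B$ on disjoint blocks of coordinates, and let $Y_1,\dots,Y_M$ be the corresponding independent copies of $Y$. The union $A$ has $v(A)=1$, and for fixed $M$

$$
r(A)-\max_mr(A_m)=\mathbb E\max_mY_m-\mathbb EY\longrightarrow\sqrt2\,\mu_M\qquad(N\to\infty).
$$

Since $\sqrt2\,\mu_M/\sqrt{\ln M}\to2$, no constant below 2 makes the Rademacher case of Lemma 1 true for all $n$ and $M$.

## References

P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *Journal of Machine Learning Research*, 3, 2002.

S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

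N. Cesa-Bianchi and G. Lugosi. On prediction of individual sequences. *Annals of Statistics*, 27, 1999.

T. M. Cover. Behavior of sequential predictors of binary sequences. In *Transactions of the Fourth Prague Conference on Information Theory*, 1967.

B. Gillott. A generalisation of the concentration-of-measure phenomenon with applications to intersection problems. arXiv:2606.30351, 2026.

N. Gozlan, C. Roberto, P.-M. Samson and P. Tetali. Kantorovich duality for general transport costs and applications. *Journal of Functional Analysis*, 273, 2017.

J. Liu. Minoration via mixed volumes and Cover's problem for general channels. *Probability Theory and Related Fields*, 2022. arXiv:2012.14521.

K. Marton. A measure concentration inequality for contracting Markov chains. *Geometric and Functional Analysis*, 6, 1996.

P. Massart and V. Rivoirard. Concentration inequalities and cut-off phenomena for penalized model selection within a basic Rademacher framework. arXiv:2504.17559, 2025.

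A. Maurer, M. Pontil and B. Romera-Paredes. An inequality with applications to structured sparsity and multitask dictionary learning. In *Conference on Learning Theory*, 2014.

B. Maurey. Some deviation inequalities. *Geometric and Functional Analysis*, 1, 1991.

P. McMullen. Inequalities between intrinsic volumes. *Monatshefte für Mathematik*, 111, 1991.

J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

P.-M. Samson. Concentration inequalities for convex functions on product spaces. In *Stochastic Inequalities and Applications*. Birkhäuser, 2003.

Y. M. Shtarkov. Universal sequential coding of single messages. *Problemy Peredachi Informatsii*, 23, 1987.

M. Talagrand. An isoperimetric theorem on the cube and the Kintchine–Kahane inequalities. *Proceedings of the American Mathematical Society*, 104, 1988.

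R. A. Vitale. The Wills functional and Gaussian processes. *Annals of Probability*, 24, 1996.
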